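# On Dynamic Programming for Zero-Sum Stochastic Differential Games with Unbounded Controls and Measurable Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an exact dynamic programming principle for zero-sum stochastic differential games in Elliott–Kalton strategies whose payoff solves a doubly reflected backward equation. The coefficients may be random and path-dependent, and the generator and terminal payoff need only be measurable in the state and the controls. We assume that the state equation is well posed, that the generator is Lipschitz in $(y,z)$ and integrable along paths, and that the obstacles are continuous along paths and strictly separated, with a piecewise $L^q$ gap for some $q>1$. Controls are obtained from square-integrable ones by countable pasting, values are computed from random initial positions, and the intermediate stopping time may depend nonanticipatively on the control. For nonrandom data that are uniformly continuous in the state, with uniformly Lipschitz dynamics, the values are Borel functions and the principle takes its classical pointwise form. Four counterexamples explain this formulation.

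**Keywords:** zero-sum stochastic differential games, Elliott–Kalton strategies, dynamic programming, unbounded controls, doubly reflected BSDEs, viscosity solutions.

## 1 Introduction

This paper concerns the dynamic programming principle (DPP) for the game of Fleming and Souganidis [10], in the version of Bayraktar and Yao [2], where the controls are unbounded and the payoff solves a doubly reflected backward stochastic differential equation (DRBSDE). We show that a suitable formulation of the principle needs no continuity of the value.

For compact control sets and Lipschitz data, the DPP was proved in [10], and by Buckdahn and Li [4, 5] for payoffs given by BSDEs and DRBSDEs. Qiu and Zhang [18] and Buckdahn, Li and Li [6] allow random coefficients and stopping times, again with compact control sets and values continuous in the state. Krylov [15] admits a running cost that is only measurable in the state, but requires uniform nondegeneracy. For unbounded controls and payoffs without obstacles, Bayraktar and Yao [3] obtained a weak DPP under a control-neutralizer assumption. It consists of two inequalities at exit times from balls, with continuous bounds in place of the value. They observe that the exact principle may not even be well defined, for lack of measurability.

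Theorem 2.1 of [2] is stated for rational-valued stopping times and strategies $\beta(r,\omega,u)$ that see only the opponent's present action. It asserts one inequality in general, and equality for a restricted class of strategies under Hölder conditions. That statement needs correction: Example 5.1 satisfies all its hypotheses and violates both assertions. We therefore use strategies with memory, as in [3, 4].

A *position* $p=(\theta,\xi)$ consists of a stopping time and a random path observed up to that time. Given controls $\mu,\nu$, the state $X=X^{p,\mu,\nu}$ follows $\xi$ on $[0,\theta]$ and then solves

$$X_s=\xi_\theta+\int_\theta^s b(r,X,\mu_r,\nu_r)\,dr+\int_\theta^s\sigma(r,X,\mu_r,\nu_r)\,dB_r. \tag{1.1}$$

Put $g(r,y,z)=f(r,X,y,z,\mu_r,\nu_r)$, $\underline L_r=\underline l(r,X)$ and $\overline L_r=\overline l(r,X)$. We denote by $Y^{p,\mu,\nu}(\tau,\eta)$ the first component of the solution on $[\theta,\tau]$ of

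$$\begin{cases}Y_s=\eta+\displaystyle\int_s^\tau g(r,Y_r,Z_r)\,dr+\int_s^\tau d\underline K_r-\int_s^\tau d\overline K_r-\int_s^\tau Z_r\,dB_r,\\[2mm] \underline L\le Y\le\overline L,\qquad \displaystyle\int_\theta^\tau(Y-\underline L)\,d\underline K=\int_\theta^\tau(\overline L-Y)\,d\overline K=0.\end{cases}\tag{1.2}$$

Player I maximizes $Y^{p,\mu,\nu}_\theta(T,h(X))$ and player II minimizes it. Let $W_1(p)$ be the value when player II replies with a strategy. Theorem 2.1 states that, under the well-posedness assumption (A) of Section 2,

$$W_1(p)=\operatorname*{ess\,inf}_{\beta}\operatorname*{ess\,sup}_{\mu}\,Y^{p,\mu,\beta(\mu)}_\theta\Big(\tau_{\mu,\beta},\,W_1\big(\tau_{\mu,\beta},X^{p,\mu,\beta(\mu)}_{\cdot\wedge\tau_{\mu,\beta}}\big)\Big)\tag{1.3}$$

whenever $\tau_{\mu,\beta}$ depends nonanticipatively on $\mu$. This covers Borel terminal payoffs, generators that are Borel in the state and quadratic in the controls, and degenerate diffusions. If the gap between the obstacles is bounded, it also covers bilinear dynamics such as $dX=\mu X\,dB$. To our knowledge the result is new even for compact control sets.

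For nonrandom, uniformly continuous data with uniformly Lipschitz dynamics, which include all the data of [2], Theorem 2.2 identifies $W_1$ with a Borel function. Then (1.3) is the classical DPP, although this function need not be right-continuous in time.

The proofs have three ingredients.

i) We choose an $\varepsilon$-optimal strategy at every position so that the choices at two positions agree on the event where the positions agree (Proposition 4.1). This keeps a pasted strategy nonanticipative, and it replaces covering arguments and measurable selection. The construction adapts the mixing argument of Boolean-valued models [13] and the conditional axiom of choice of Drapeau et al. [7], which Jamneshan, Kupper and Zapata-García [12] use in their work on discrete-time control. For one controller, dynamic programming with essential suprema is classical [8].

ii) Square-integrable controls are not closed under countable pasting, and the DPP fails for them (Example 5.3). We describe their closure explicitly and solve (1.2) for it.

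iii) To pass to a value function, we prove a zero–one law for the first time at which the value exceeds a level, and then cover the time axis by half-open intervals. The idea of showing that a value is deterministic through invariance under transformations of the past comes from [4].

The remainder of this section fixes notation and treats DRBSDEs. Section 2 states the main theorems, and Section 3 gives the viscosity property. Section 4 contains the pasting results and Section 5 the counterexamples. The remaining proofs are in Section 6.

### 1.1 Notation and Preliminaries

Fix $T,\gamma>0$ and $d,k\in\mathbb N$. Let $B$ be the canonical process on the $d$-dimensional Wiener space $(\Omega,P)$ over $[0,T]$, let $\{\mathcal F_t\}$ be its augmented filtration, and let $\mathcal S$ be the set of $[0,T]$-valued stopping times. A *$\tau$-partition* is a countable partition of $\Omega$ into $\mathcal F_\tau$-measurable sets. Relations between random variables or events hold a.s., and those between controls hold $dr\times dP$-a.e.

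Let $\mathbb C=C([0,T];\mathbb R^k)$, with the supremum norm, and write $\mathbf x^t=\mathbf x_{\cdot\wedge t}$.

A *countdown* is an adapted process $R$ with values in a countable well-ordered set, whose paths are nonincreasing, right-continuous and have finitely many jumps. On a given stochastic interval $[\theta,\tau]$ we associate with each value $a$ the stopping times

$$s_a=\inf\{r\ge\theta:R_r\le a\}\wedge\tau,\qquad t_a=\inf\{r\ge\theta:R_r<a\}\wedge\tau, \tag{1.4}$$

so that $R=a$ on $[s_a,t_a)$. A continuous adapted process $G\ge0$ on $[\theta,\tau]$ is *tame* if, for some $q>1$ and some countdown $R$,

$$E\Big[\sup_{r\in[\theta,\tau]}\mathbf 1_{\{R_r=a\}}G_r^q\Big]<\infty\quad\text{for every }a.$$

This holds in particular if $\sup_rG_r\in L^q$.

### 1.2 Doubly Reflected Backward Stochastic Differential Equations

A *parameter set* $(\eta,g,\underline L,\overline L)$ on $[\theta,\tau]$ consists of:

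- continuous adapted obstacles $\underline L<\overline L$ whose difference is tame;
- an $\mathcal F_\tau$-measurable $\eta\in[\underline L_\tau,\overline L_\tau]$;
- a progressive generator $g$, $\gamma$-Lipschitz in each of $y$ and $z$, with $\int_\theta^\tau|g(r,0,0)|\,dr<\infty$.

In a *solution* of (1.2), $Y,\underline K,\overline K$ are continuous and adapted, $\underline K$ and $\overline K$ are nondecreasing, and $Z$ is progressive with $\int_\theta^\tau|Z_r|^2dr<\infty$. No moments are required.

**Proposition 1.1.** *Every parameter set admits a solution, and $Y$ is unique. For solutions corresponding to two parameter sets on $[\theta,\tau]$,*

$$(Y_\theta-Y'_\theta)^+\le c_0\,E[D^2\,|\,\mathcal F_\theta]^{1/2},\qquad c_0=e^{\gamma T+\gamma^2T/2},\tag{1.5}$$

*where*

$$D=(\eta-\eta')^++\sup_{[\theta,\tau]}\big(|\underline L-\underline L'|+|\overline L-\overline L'|\big)+\int_\theta^\tau|g-g'|(r,Y_r,Z_r)\,dr .$$

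Existence without moment conditions is due to Essaky and Hassani [9]. We include a short proof for our setting.

## 2 Stochastic Differential Games with Piecewise Square-Integrable Controls

Let $\mathbb U,\mathbb V$ be separable metric spaces with base points $u_0,v_0$. Each carries a nonnegative Borel function $[\,\cdot\,]$, for instance the distance to the base point.

**Definition 2.1.** A *control* of player I is a progressive $\mathbb U$-valued process $\mu$ such that, for some countdown $R$,

$$E\int_0^T\mathbf 1_{\{R_r=a\}}[\mu_r]^2\,dr<\infty\quad\text{for every }a.$$

These controls form the set $\mathcal U$. The set $\mathcal V$ for player II is defined in the same way.

Every control satisfies $\int_0^T[\mu_r]^2dr<\infty$. By Lemma 4.1, $\mathcal U$ is exactly the closure of the square-integrable controls under countable pasting. If $[\,\cdot\,]$ is bounded, it consists of all progressive $\mathbb U$-valued processes.

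### 2.1 The State Process and the Payoff

The coefficients $b,\sigma,f,\underline l,\overline l$ may depend on $\omega$. They are jointly measurable, progressive in $(r,\omega)$ and Borel in the other variables, and at time $r$ they depend on $\mathbf x\in\mathbb C$ only through $\mathbf x^r$. The terminal payoff $h$ is $\mathcal F_T\otimes\mathscr B(\mathbb C)$-measurable. The generator $f$ is $\gamma$-Lipschitz in each of $y$ and $z$. The obstacles are continuous in $r$ for each $(\omega,\mathbf x)$, and satisfy $\underline l<\overline l$ and $\underline l(T,\cdot)\le h\le\overline l(T,\cdot)$.

A *position* is a pair $p=(\theta,\xi)$, where $\theta\in\mathcal S$ and $\xi$ is an $\mathcal F_\theta$-measurable $\mathbb C$-valued random variable with $\xi=\xi^\theta$. We assume throughout:

**(A)** For every position $p$ and every $(\mu,\nu)\in\mathcal U\times\mathcal V$, equation (1.1) has a unique solution $X$ adapted on $[\theta,T]$. Moreover $\int_\theta^T|f(r,X,0,0,\mu_r,\nu_r)|\,dr<\infty$, and $(\overline l-\underline l)(\cdot,X)$ is tame on $[\theta,T]$.

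**Lemma 2.1.** *Write $m=1+[u]+[v]$. Suppose that for each $N$ there is a constant $\gamma_N$ such that, for $\|\mathbf x\|,\|\mathbf x'\|\le N$,*

$$|(b,\sigma)(r,\mathbf x,u,v)-(b,\sigma)(r,\mathbf x',u,v)|\le\gamma_Nm\|\mathbf x-\mathbf x'\|,\qquad|f(r,\mathbf x,0,0,u,v)|\le\gamma_Nm^2.$$

*Then (A) holds in each of the following cases:*

*(a) $|(b,\sigma)|\le\gamma(m+\|\mathbf x\|)$ and $\overline l-\underline l\le\gamma(1+\|\mathbf x\|^{2/q})$ for some $q>1$;*

*(b) $|(b,\sigma)|\le\gamma m(1+\|\mathbf x\|)$ and $\overline l-\underline l$ is bounded.*

The standing hypotheses of [2] fall under (a), after enlarging $\gamma$.

By (A) and Proposition 1.1, $Y^{p,\mu,\nu}(\tau,\eta)$ is defined for all $\tau\ge\theta$ and all $\mathcal F_\tau$-measurable $\eta$ between the obstacles. For a constant $\varepsilon\ge0$, (1.5) gives

$$\eta\le\eta'+\varepsilon\quad\Longrightarrow\quad Y_\theta^{p,\mu,\nu}(\tau,\eta)\le Y_\theta^{p,\mu,\nu}(\tau,\eta')+c_0\varepsilon.\tag{2.1}$$

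We denote the payoff and the position reached at time $\tau$ by

$$J(p,\mu,\nu)=Y^{p,\mu,\nu}_\theta\big(T,h(X^{p,\mu,\nu})\big),\qquad p^{\mu,\nu}_\tau=\big(\tau,X^{p,\mu,\nu}_{\cdot\wedge\tau}\big).$$

### 2.2 The Values and the Dynamic Programming Principle

Two controls separate at the stopping time

$$\Delta(\mu,\mu')=\inf\Big\{s:\int_0^s\mathbf 1_{\{\mu_r\ne\mu'_r\}}dr>0\Big\}\wedge T.$$

**Definition 2.2.** A *strategy* of player II is a map $\beta:\mathcal U\to\mathcal V$ such that $\Delta(\beta(\mu),\beta(\mu'))\ge\Delta(\mu,\mu')$ for all $\mu,\mu'$. These maps form the set $\mathfrak B$. The set $\mathfrak A$ of strategies $\alpha:\mathcal V\to\mathcal U$ is defined symmetrically.

This is the nonanticipativity condition of [4]. As there, no measurability of the map $\mu\mapsto\beta(\mu)$ is imposed. Set

$$I(p,\beta)=\operatorname*{ess\,sup}_{\mu\in\mathcal U}J(p,\mu,\beta(\mu)),\qquad W_1(p)=\operatorname*{ess\,inf}_{\beta\in\mathfrak B}I(p,\beta),$$

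$$W_2(p)=\operatorname*{ess\,sup}_{\alpha\in\mathfrak A}\operatorname*{ess\,inf}_{\nu\in\mathcal V}J(p,\alpha(\nu),\nu).$$

These variables are $\mathcal F_\theta$-measurable and lie between $\underline l(\theta,\xi)$ and $\overline l(\theta,\xi)$.

**Definition 2.3.** A family $\{\tau_{\mu,\beta}\}\subset\mathcal S$ is *nonanticipative* if

$$\tau_{\mu,\beta}\wedge\Delta(\mu,\mu')=\tau_{\mu',\beta}\wedge\Delta(\mu,\mu')\quad\text{for all }\mu,\mu',\beta.$$

This resembles the stopping strategies of Bayraktar and Huang [1]. Every stopping time that does not depend on $\mu$ qualifies. By Lemma 4.2, so does the first time after $\theta$, capped at $T$, at which $(s,X_s^{p,\mu,\beta(\mu)})$ enters a Borel set.

**Theorem 2.1.** *Assume (A), and let $p=(\theta,\xi)$ be a position. For every family of stopping times $\tau_{\mu,\beta}\in[\theta,T]$,*

$$W_1(p)\ge\operatorname*{ess\,inf}_{\beta\in\mathfrak B}\operatorname*{ess\,sup}_{\mu\in\mathcal U}Y_\theta^{p,\mu,\beta(\mu)}\Big(\tau_{\mu,\beta},W_1\big(p^{\mu,\beta(\mu)}_{\tau_{\mu,\beta}}\big)\Big),$$

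*with equality if the family is nonanticipative. Likewise, for every family of stopping times $\tau_{\nu,\alpha}\in[\theta,T]$,*

$$W_2(p)\le\operatorname*{ess\,sup}_{\alpha\in\mathfrak A}\operatorname*{ess\,inf}_{\nu\in\mathcal V}Y_\theta^{p,\alpha(\nu),\nu}\Big(\tau_{\nu,\alpha},W_2\big(p^{\alpha(\nu),\nu}_{\tau_{\nu,\alpha}}\big)\Big),$$

*with equality if the family is nonanticipative in $\nu$.*

The pointwise form uses one more assumption, which the data of [2] also satisfy.

**(C)** The data do not depend on $\omega$. The coefficients $b,\sigma$ are $\gamma$-Lipschitz in $\mathbf x$, and $f,h,\underline l,\overline l$ are uniformly continuous in $\mathbf x$, uniformly in their other arguments.

**Theorem 2.2.** *Assume (A) and (C). There are Borel functions $w_1,w_2$ on $[0,T]\times\mathbb C$, uniformly continuous in $\mathbf x$ uniformly in $t$, such that*

$$W_i(\theta,\xi)=w_i(\theta,\xi)\quad\text{for every position }(\theta,\xi),\quad i=1,2.$$

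*In the time variable, $w_1$ is right upper semicontinuous and $w_2$ is right lower semicontinuous.*

Call the data *Markovian* if they are nonrandom and depend on the path only through its current value. Under (A) and (C) the same is then true of $w_i$, and for every nonanticipative family with values in $[t,T]$,

$$w_1(t,x)=\operatorname*{ess\,inf}_{\beta\in\mathfrak B}\operatorname*{ess\,sup}_{\mu\in\mathcal U}Y_t^{t,x,\mu,\beta(\mu)}\Big(\tau_{\mu,\beta},w_1\big(\tau_{\mu,\beta},X^{t,x,\mu,\beta(\mu)}_{\tau_{\mu,\beta}}\big)\Big).\tag{2.2}$$

The stopping times may take uncountably many values, and $b,\sigma,f$ need only be measurable in $(t,u,v)$.

## 3 An Obstacle Problem for Fully Non-linear PDEs

Theorem 2.1 leads to the Isaacs equation without (C). In this section the data are Markovian and the obstacles are continuous in $(t,x)$.

Let $\overline w(t,x)$ be the infimum of the rational numbers $c$ for which some open ball $O\ni(t,x)$, with rational centre and radius, satisfies

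$$W_1(\theta,\xi)\le c\ \text{ on }\{(\theta,\xi_\theta)\in O\}\quad\text{for every position }(\theta,\xi).$$

Define $\underline w$ symmetrically. Then $\overline w$ is upper semicontinuous, $\underline w$ is lower semicontinuous, and both lie between the obstacles. Since only countably many pairs $(c,O)$ occur,

$$\underline w(\theta,\xi_\theta)\le W_1(\theta,\xi)\le\overline w(\theta,\xi_\theta).\tag{3.1}$$

Under (C) these are the semicontinuous envelopes of $w_1$.

For $\Xi=(t,x,y,z,S)$ put

$$H(\Xi,u,v)=\tfrac12\operatorname{tr}(\sigma\sigma^{\top}S)+z\cdot b+f(t,x,y,\sigma^{\top}z,u,v),$$

where $b,\sigma$ are evaluated at $(t,x,u,v)$. Define

$$\underline H(\Xi)=\sup_u\,\liminf_{\Xi'\to\Xi}\,\inf_vH(\Xi',u,v),\qquad\overline H(\Xi)=\inf_\psi\,\limsup_{\Xi'\to\Xi}\,\sup_uH(\Xi',u,\psi(u)).$$

The limits include $\Xi'=\Xi$, and $\psi$ ranges over the Borel maps $\mathbb U\to\mathbb V$ with $\sup_u[\psi(u)]/(1+[u])<\infty$.

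**Theorem 3.1.** *Assume (A), with Markovian data and continuous obstacles. On $(0,T)\times\mathbb R^k$, the function $\overline w$ is a viscosity subsolution of*

$$\min\big\{w-\underline l,\ \max\{-\partial_tw-\mathcal H(t,x,w,Dw,D^2w),\ w-\overline l\}\big\}=0\tag{3.2}$$

*with $\mathcal H=\overline H$, and $\underline w$ is a viscosity supersolution with $\mathcal H=\underline H$.*

This is the counterpart of [2, Theorem 3.1], without its Hölder conditions or its topological condition on the control sets. We make no claim about terminal values, uniqueness for (3.2), or equality of $W_1$ and $W_2$.

## 4 Pasting of Controls and Strategies

We write $\mu\oplus_\tau\mu'$ for the process equal to $\mu$ before $\tau$ and to $\mu'$ from $\tau$ on. Given a $\tau$-partition $\{A_n\}$, the process $\mu\oplus_\tau\sum_n\mathbf 1_{A_n}\mu^n$ switches at time $\tau$ to $\mu^n$ on $A_n$. We call this operation *countable pasting*.

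**Lemma 4.1.** *(1) $\mathcal U$ is the smallest class that contains the square-integrable controls and is closed under countable pasting. The same holds for $\mathcal V$.*

*(2) If $\beta_n\in\mathfrak B$ and $\{A_n\}$ is a $\tau$-partition, then $\mu\mapsto v_0\oplus_\tau\sum_n\mathbf 1_{A_n}\beta_n(\mu)$ belongs to $\mathfrak B$.*

For two positions let $\{p=p'\}=\{\theta=\theta',\,\xi=\xi'\}$. This event belongs to $\mathcal F_\theta\cap\mathcal F_{\theta'}$.

**Lemma 4.2.** *(1) For $\tau\ge\theta$,*

$$J(p,\mu\oplus_\tau\mu',\nu\oplus_\tau\nu')=Y^{p,\mu,\nu}_\theta\big(\tau,J(p_\tau^{\mu,\nu},\mu',\nu')\big).\tag{4.1}$$

*If $(\mu,\nu)=(\mu',\nu')$ on $[\theta,\tau)$, then $p^{\mu,\nu}_\tau=p_\tau^{\mu',\nu'}$.*

*(2) Let $A\in\mathcal F_\theta$ be contained in $\{p=p'\}$. If, on $A$, $(\mu,\nu)=(\mu',\nu')$ from time $\theta$ on, then $J(p,\mu,\nu)=J(p',\mu',\nu')$ on $A$. In particular, $I(p,\beta)=I(p',\beta)$ and $W_1(p)=W_1(p')$ on $\{p=p'\}$.*

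The next result is the main step towards Theorem 2.1. Its proof uses the axiom of choice.

**Proposition 4.1.** *For every $\varepsilon>0$ there are strategies $\beta^p\in\mathfrak B$, indexed by all positions, such that:*

*(i) $I(p,\beta^p)\le W_1(p)+\varepsilon$ for every $p$;*

*(ii) $\beta^p(\mu)=\beta^{p'}(\mu)$ on $[0,T]\times\{p=p'\}$ for all $p,p'$ and $\mu$.*

## 5 Counterexamples

The first three examples have $k=d=1$, $\sigma=0$, $h=0$ and $[\,\cdot\,]=|\cdot|$. They satisfy (A), (C) and the standing hypotheses of [2].

**Example 5.1 (strategies need memory).** Let $T=3$, $\mathbb U=\mathbb V=[-1,1]$, $\underline l=-1$, $\overline l=3$, and

$$b=u\mathbf 1_{\{r<1\}}+v\mathbf 1_{\{1\le r<2\}},\qquad f=|x|\mathbf 1_{\{r\ge2\}}.$$

The extra condition $(\mathbf V_\lambda)$ of [2] holds too. From $(0,0)$ the payoff is $E|X_2|$.

A strategy $\beta(r,\omega,u)$ of the type used in [2] gives the same reply on $[1,2)$ to the two controls $\pm\mathbf 1_{[0,1)}$. With $\zeta=\int_1^2\beta(r,\cdot,0)\,dr\in[-1,1]$, the two payoffs add up to $E|\zeta+1|+E|\zeta-1|=2$. The value at $(0,0)$ is therefore at least $1$.

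From $(1,x)$ with $|x|\le1$, the constant strategy $-x$ gives the value $0$. Hence the right-hand side of the DPP at $\tau=1$ is $0$. This contradicts [2, Theorem 2.1], for both the value and the intrinsic value defined there. In the proof in [2], the pasted strategy is built from events that depend on $\mu$, and is then tested against all $\mu$.

**Example 5.2 (stopping times must not anticipate the control).** Let $T=1$, $\mathbb U=\mathbb V=[0,\infty)$, $b=0$, $\underline l=0$ and $\overline l=1$. On $I_n=[2^{-n-1},2^{-n})$ put $f=u$ for even $n$ and $f=-v$ for odd $n$. Put $f=0$ at the two remaining times.

Let $t\in I_n$. The player who is active on $I_n$ can use the constant $1/(2^{-n}-t)$. Comparison with the affine solutions of (1.2) on $[t,2^{-n}]$ then gives $w_1(t)=1$ for even $n$ and $w_1(t)=0$ for odd $n$. By Theorem 2.2, $w_1(0)=1$. In particular, (2.2) applies to values that have no right limits.

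Fix $(\mu,\beta)$, and let $\rho>0$ be the first time $\int_0^\cdot(\mu+\beta(\mu))\,dr$ reaches $1$, capped at $T$. Apply (1.5) on $[0,\rho\wedge4^{-j}]$, comparing with the zero solution. It gives $Y_0^{\mu,\beta(\mu)}(4^{-j},0)\to0$. Since $w_1(4^{-j})=0$, we can choose deterministic rational times $\tau_{\mu,\beta}=4^{-j(\mu,\beta)}$ for which the right-hand side of (2.2) is at most $1/2$.

**Example 5.3 (square-integrable controls do not suffice).** Let $T=2$, $\mathbb U=\mathbb V=[0,\infty)$, $\underline l=-1$, $\overline l=2$, and

$$b=u\mathbf 1_{\{r<1\}},\qquad f=\big((x-\log(1+v))^+\wedge1\big)\mathbf 1_{\{r\ge1\}}.$$

Restrict both players to square-integrable controls. Large constant replies show that the value at time $1$ is $0$, even from random states. We claim that the value at $(0,0)$ is $1$, so that the DPP fails at $\tau=1$.

Suppose that some strategy $\beta$ keeps the payoff at most $1-\delta$, with $\delta>0$. For $n\ge1$, the control $\mu^n=2n\mathbf 1_{[1/2,1)}$ gives $X_1=n$. Hence

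$$\chi_n=E\Big[\int_1^2\mathbf 1_{\{\beta(\mu^n)_r>e^{n-1}-1\}}dr\,\Big|\,\mathcal F_{1/2}\Big]$$

satisfies $E\chi_n\ge\delta$, and so $P(\chi_n\ge\delta/2)\ge\delta/2$. As $\mathcal F_{1/2}$ is atomless, it contains disjoint events $A_n\subset\{\chi_n\ge\delta/2\}$ with $P(A_n)=\delta2^{-n-1}$. The control $\mu=\sum_n\mathbf 1_{A_n}\mu^n$ is square-integrable, and $\beta(\mu)=\beta(\mu^n)$ on $A_n$. Thus

$$E\int_1^2\beta(\mu)_r^2\,dr\ge\frac\delta2\sum_n(e^{n-1}-1)^2P(A_n)=\infty,$$

a contradiction.

**Example 5.4 (the pointwise form needs more than (A)).** Set-theoretic obstacles to the measurability of game values are known; see Prikry and Sudderth [16]. The same mechanism can falsify (2.2).

Under the axiom of constructibility there is a non-Lebesgue-measurable set $N\subset\mathbb R$ such that $N$ and $N^c$ are both projections of coanalytic sets [13, Chapter 25]. Choose coanalytic sets $C_0\subset\mathbb R\times[0,\frac13]$ and $C_1\subset\mathbb R\times[\frac23,1]$ projecting onto $N$ and $N^c$, and let $C=C_0\cup C_1$. Choose a Borel set $F\subset\mathbb R\times[0,1]^2$ projecting onto $(\mathbb R\times[0,1])\setminus C$.

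Let $T=3$, $\mathbb U=\mathbb V=[0,1]$, $f=0$, $h=\mathbf 1_F$, $\underline l=-1$, $\overline l=2$, and

$$dX^1=\mathbf 1_{[0,1)}\,dB,\qquad dX^2=\mathbf 1_{[1,2)}\nu\,dr,\qquad dX^3=\mathbf 1_{[2,3]}\mu\,dr.$$

For each $x$ there is a $y$ with $(x,y)\in C$. The constant strategy $y$ shows that $W_1(1,(x,0,0))=0$. So the right-hand side of (2.2), from the origin and with $\tau=1$, vanishes.

Now fix $\beta$ and put $\zeta=\int_1^2\beta(0)_r\,dr$. By the Jankov–von Neumann theorem [14, 18.1], a Borel set has a universally measurable section over its projection. There is therefore an $\mathcal F_2$-measurable $\zeta'\in[0,1]$ with $(B_1,\zeta,\zeta')\in F$ whenever $(B_1,\zeta)\notin C$. The control $\zeta'\mathbf 1_{[2,3]}$ earns

$$P\big((B_1,\zeta)\notin C\big)\ge1-m_*(N)-m_*(N^c)>0,$$

where $m_*$ is inner standard Gaussian measure. The first inequality follows by approximating $C_0$ and $C_1$ from within by compact sets. Hence $W_1(0,0)>0$. If ZFC is consistent, it cannot prove (2.2) from (A) alone, whereas Theorem 2.1 holds for this game.

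## 6 Proofs

### 6.1 Proofs of Proposition 1.1 and Lemma 2.1

**Proof of Proposition 1.1.** **1) The estimate.** By working on the events $\{E[D^2|\mathcal F_\theta]\le n\}$, we may assume $D\in L^2$. Let

$$\pi=\inf\{s\ge\theta:Y_s=\underline L_s\text{ or }Y'_s=\overline L'_s\}\wedge\tau.$$

Then $\underline K$ and $\overline K'$ are constant on $[\theta,\pi]$. With $\delta_r=(g-g')(r,Y_r,Z_r)$, write

$$g(r,Y_r,Z_r)-g'(r,Y'_r,Z'_r)=\delta_r+\kappa_r(Y_r-Y'_r)+\lambda_r\cdot(Z_r-Z'_r),$$

where $\kappa,\lambda$ are progressive and bounded by $\gamma$. Put $\Gamma_s=\exp\int_\theta^s\kappa_r\,dr$, and define $Q$ by

$$\frac{dQ}{dP}=\exp\Big(\int_\theta^\pi\lambda\,dB-\frac12\int_\theta^\pi|\lambda|^2dr\Big).$$

By Itô's formula and Girsanov's theorem,

$$M_s=\Gamma_s(Y_s-Y'_s)+\int_\theta^s\Gamma_r\delta_r\,dr-e^{\gamma T}E^Q[D|\mathcal F_s]$$

is a continuous local $Q$-submartingale on $[\theta,\pi]$. The sum of its first two terms is at most $e^{\gamma T}(\overline L_s-\underline L_s+D)$, and at $s=\pi$ it is at most $e^{\gamma T}D$. Conditioning gives

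$$M\le e^{\gamma T}(\overline L-\underline L),\qquad M_\pi\le0.$$

Let $R$ be a countdown for $\overline L-\underline L$, and use (1.4) on $[\theta,\pi]$. We show by transfinite induction on $a$ that $M\le0$ on $[s_a,\pi]$. Suppose this holds for the countably many $a'<a$. Either $t_a=\pi$, or $t_a=s_{a'}$ with $a'=R_{t_a}<a$. Hence $M\le0$ on $[t_a,\pi]$.

On $[s_a,t_a]$ the local submartingale $M^+$ is dominated by $e^{\gamma T}\sup_r\mathbf 1_{\{R_r=a\}}(\overline L_r-\underline L_r)$. This variable is in $L^q(P)$, and so in $L^1(Q)$, because $dQ/dP$ has moments of all orders. Since $M^+_{t_a}=0$, optional sampling gives $M^+=0$ on $[s_a,t_a]$. The induction is complete.

On $\{R_\theta=a\}$ we have $s_a=\theta$. Therefore $M_\theta\le0$, that is, $Y_\theta-Y'_\theta\le e^{\gamma T}E^Q[D|\mathcal F_\theta]$. The Cauchy–Schwarz inequality yields (1.5). Applying (1.5) at later stopping times gives uniqueness of $Y$ and monotonicity in $\eta$.

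**2) Existence for bounded data.** Hamadène and Hassani [11] prove existence on $[0,T]$ for a Lipschitz generator and continuous obstacles $\underline L<\overline L$, when $\eta$, $\sup|\underline L|$, $\sup|\overline L|$ and $g(\cdot,0,0)$ are square-integrable.

Suppose that the obstacles and $\int_\theta^\tau|g(r,0,0)|\,dr$ are bounded. Set $g=0$ outside $[\theta,\tau]$. Freeze the obstacles after $\tau$, and before $\theta$ use the martingales $E[\underline L_\theta|\mathcal F_s]<E[\overline L_\theta|\mathcal F_s]$. The substitution $Y\mapsto Y+\int_0^\cdot g(r,0,0)\,dr$ makes the generator bounded at the origin, so [11] applies. By step 1 the solution equals $\eta$ on $[\tau,T]$, and it restricts to a solution on $[\theta,\tau]$.

**3) Existence in general.** Working separately on the sets of a $\theta$-partition, we may assume that $\underline L_\theta$ and $\overline L_\theta$ are bounded. For large $n$ let $\rho_n$ be the first time $|\underline L|+|\overline L|+\int_\theta^\cdot|g(r,0,0)|\,dr$ reaches $n$, capped at $\tau$. Almost surely $\rho_n=\tau$ eventually.

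Let $Y^n$ solve the equation on $[\theta,\rho_n]$, with terminal value $\eta$ on $\{\rho_n=\tau\}$ and $\overline L_{\rho_n}$ elsewhere. By monotonicity $Y^{n+1}\le Y^n$ on $[\theta,\rho_n]$. Thus $\eta_j=\lim_nY^n_{\rho_j}$ exists, and it equals $\eta$ on $\{\rho_j=\tau\}$. By (1.5) and bounded convergence, the solution on $[\theta,\rho_{j+1}]$ with terminal value $\eta_{j+1}$ takes the value $\eta_j$ at $\rho_j$. Concatenating the pieces gives a solution on $[\theta,\tau]$. ∎

**Proof of Lemma 2.1.** The process $m_r=1+[\mu_r]+[\nu_r]$ has square-integrable paths. Regard (1.1) as driven by the continuous semimartingales $\int m\,dr$ and $\int m\,dB$, with coefficients $b/m$ and $\sigma/m$. These are locally Lipschitz with linear growth. Existence and uniqueness follow from the theorem for functional Lipschitz coefficients [17, Chapter V] and the usual localization. The condition on $f$ in (A) is immediate, as is tameness in case (b).

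In case (a), let $R$ be the pair of countdowns of $\mu$ and $\nu$, ordered lexicographically. Use (1.4) on $[\theta,T]$ and put $n_a=\lceil\|X^{s_a}\|\rceil$. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$E\big[\mathbf 1_{\{n_a=n\}}\|X^{t_a}\|^2\big]\le C\Big(1+n^2+E\int_0^T\mathbf 1_{\{R_r=a\}}m_r^2\,dr\Big)<\infty.$$

The gap is therefore tame for the countdown that equals a new top element before $\theta$ and the lexicographically ordered pair $(R_r,n_{R_r})$ from $\theta$ on. ∎

### 6.2 Proofs of Section 4

**Proof of Lemma 4.1.** (1) Let $R,R^n$ be countdowns of $\mu,\mu^n$. Order the disjoint union of their value sets by listing those of $R^1,R^2,\dots$ in turn and that of $R$ last. This is a countable well-ordered set, and $R\oplus_\tau\sum_n\mathbf 1_{A_n}R^n$ is a countdown for the pasted control.

Conversely, let $\mathcal U'$ contain the square-integrable controls and be closed under countable pasting. Take $\mu\in\mathcal U$ with countdown $R$, use (1.4) on $[0,T]$, and put $\mu^a=u_0\oplus_{s_a}\mu$. This control is obtained from the square-integrable control $\mu^a\oplus_{t_a}u_0$ by switching at $t_a$ to $\mu^{a'}$ on $\{R_{t_a}=a'\}$, for $a'<a$. By transfinite induction every $\mu^a$ is in $\mathcal U'$. As $R_0$ is constant, $\mu=\mu^{R_0}\in\mathcal U'$.

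(2) The map takes values in $\mathcal V$ by (1). It inherits nonanticipativity from $\beta_n$ on each $A_n$. ∎

**Proof of Lemma 4.2.** (1) The state started from $p^{\mu,\nu}_\tau$ with controls $(\mu',\nu')$ solves (1.1) for $(p,\mu\oplus_\tau\mu',\nu\oplus_\tau\nu')$. By uniqueness it is the state for this triple. It agrees with $X^{p,\mu,\nu}$ up to $\tau$, which proves the second claim. The two DRBSDE solutions on the right of (4.1) concatenate to a solution of the DRBSDE on the left. So (4.1) follows from Proposition 1.1.

(2) By the local character of stochastic integrals, $\mathbf 1_AX^{p',\mu',\nu'}+\mathbf 1_{A^c}X^{p,\mu,\nu}$ solves (1.1) for $(p,\mu,\nu)$. The two states therefore agree on $A$. Combining the two DRBSDE solutions in the same way shows that the payoffs agree on $A$. Finally, essential suprema and infima commute with restriction to an event. ∎

**Proof of Proposition 4.1.** **1)** Fix $p$. An essential infimum is attained along a sequence, so there are strategies $\beta_n$ and a $\theta$-partition $\{A_n\}$ with $I(p,\beta_n)\le W_1(p)+\varepsilon$ on $A_n$. Paste them at $\theta$ as in Lemma 4.1(2). By Lemma 4.2(2), the result $\beta$ satisfies $I(p,\beta)\le W_1(p)+\varepsilon$.

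**2)** Enumerate all positions by ordinals as $\{p_\iota\}$. By step 1, choose $\beta_\iota$ with $I(p_\iota,\beta_\iota)\le W_1(p_\iota)+\varepsilon$. For a position $p=(\theta,\xi)$, let $U_\iota(p)$ be the essential union of the events $\{p=p_{\iota'}\}$, $\iota'<\iota$. Put

$$A_\iota(p)=\{p=p_\iota\}\setminus U_\iota(p)\in\mathcal F_\theta.$$

These events are pairwise disjoint up to null sets. Hence only countably many have positive probability.

Let $N$ be the complement of the union of these countably many events, and suppose $P(N)>0$. Since $p$ occurs in the enumeration, there is a least $\iota$ with $P(N\cap\{p=p_\iota\})>0$. Then $N\cap U_\iota(p)$ is null, so $P(N\cap A_\iota(p))>0$. This contradicts the definition of $N$. Thus the non-null events $A_\iota(p)$ form a $\theta$-partition, after modification on a null set.

Summing over this partition, define

$$\beta^p(\mu)=v_0\oplus_\theta\sum_\iota\mathbf 1_{A_\iota(p)}\beta_\iota(\mu).$$

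This is a strategy by Lemma 4.1(2). On $A_\iota(p)$, Lemma 4.2(2) gives

$$I(p,\beta^p)=I(p,\beta_\iota)=I(p_\iota,\beta_\iota)\le W_1(p_\iota)+\varepsilon=W_1(p)+\varepsilon,$$

which proves (i).

For every $\iota$, the events $\{p=p_\iota\}$ and $\{p'=p_\iota\}$ have the same trace on $\{p=p'\}$. The same is then true of $U_\iota(p)$ and $U_\iota(p')$, and so of $A_\iota(p)$ and $A_\iota(p')$. Since also $\theta=\theta'$ on $\{p=p'\}$, (ii) follows. ∎

### 6.3 Proof of the Dynamic Programming Principle

As in [2], the statements about $W_2$ follow from those about $W_1$. One exchanges the players and replaces $(h,f,\underline l,\overline l)$ by $(-h,-f(\cdot,-y,-z,\cdot),-\overline l,-\underline l)$. From now on we write $W=W_1$.

**Proof of Theorem 2.1.** **1)** We show that, for all $\beta$, $\mu$ and $\tau\ge\theta$,

$$I(p,\beta)\ge Y_\theta^{p,\mu,\beta(\mu)}\big(\tau,W(p')\big),\qquad p'=p_\tau^{\mu,\beta(\mu)}.\tag{6.1}$$

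This implies the asserted inequality for every family.

Fix $\varepsilon>0$. The map $\beta'(\mu')=\beta(\mu\oplus_\tau\mu')$ belongs to $\mathfrak B$, so $I(p',\beta')\ge W(p')$. Hence there are controls $\mu^n$ and a $\tau$-partition $\{A_n\}$ with

$$J(p',\mu^n,\beta'(\mu^n))\ge W(p')-\varepsilon\quad\text{on }A_n.$$

Let $\hat\mu=\mu\oplus_\tau\sum_n\mathbf 1_{A_n}\mu^n\in\mathcal U$. On $A_n$ we have $\Delta(\hat\mu,\mu\oplus_\tau\mu^n)=T$, and therefore $\beta(\hat\mu)=\beta'(\mu^n)$. By Lemma 4.2(2), $J(p',\hat\mu,\beta(\hat\mu))\ge W(p')-\varepsilon$. Also $(\hat\mu,\beta(\hat\mu))=(\mu,\beta(\mu))$ before $\tau$. Now (4.1) and (2.1) give

$$I(p,\beta)\ge J(p,\hat\mu,\beta(\hat\mu))=Y_\theta^{p,\mu,\beta(\mu)}\big(\tau,J(p',\hat\mu,\beta(\hat\mu))\big)\ge Y_\theta^{p,\mu,\beta(\mu)}\big(\tau,W(p')\big)-c_0\varepsilon.$$

Letting $\varepsilon\downarrow0$ proves (6.1).

**2)** Let the family be nonanticipative. Fix $\beta$ and $\varepsilon>0$, and write $\tau(\mu)=\tau_{\mu,\beta}$ and $p(\mu)=p^{\mu,\beta(\mu)}_{\tau(\mu)}$. Using the strategies of Proposition 4.1, define

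$$\hat\beta(\mu)=\beta(\mu)\oplus_{\tau(\mu)}\beta^{p(\mu)}(\mu)\in\mathcal V.$$

We check that $\hat\beta$ is a strategy. Take $\mu,\mu'$ and let $\Delta=\Delta(\mu,\mu')$. Before the time $\tau(\mu)\wedge\Delta=\tau(\mu')\wedge\Delta$ we have

$$\hat\beta(\mu)=\beta(\mu)=\beta(\mu')=\hat\beta(\mu').$$

It remains to consider the interval $[\tau(\mu),\Delta)$ on the event $A=\{\tau(\mu)<\Delta\}$. On $A$ we have $\tau(\mu)=\tau(\mu')$. By Lemma 4.2(1) the two states agree up to $\Delta\vee\theta$, so $A\subset\{p(\mu)=p(\mu')\}$. On the interval in question,

$$\hat\beta(\mu)=\beta^{p(\mu)}(\mu)=\beta^{p(\mu)}(\mu')=\beta^{p(\mu')}(\mu')=\hat\beta(\mu').$$

The second equality holds because the single strategy $\beta^{p(\mu)}$ is nonanticipative. The third is Proposition 4.1(ii). Thus $\hat\beta\in\mathfrak B$.

By (4.1), Proposition 4.1(i) and (2.1), for every $\mu$,

$$\begin{aligned}J(p,\mu,\hat\beta(\mu))&=Y_\theta^{p,\mu,\beta(\mu)}\Big(\tau(\mu),J\big(p(\mu),\mu,\beta^{p(\mu)}(\mu)\big)\Big)\\&\le Y_\theta^{p,\mu,\beta(\mu)}\big(\tau(\mu),W(p(\mu))\big)+c_0\varepsilon.\end{aligned}$$

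The essential supremum over $\mu$ of the left side is $I(p,\hat\beta)\ge W(p)$. Taking the essential infimum over $\beta$ and letting $\varepsilon\downarrow0$ gives the reverse inequality. ∎

**Proof of Theorem 2.2.** **1) Continuity in the path.** Let $X,X'$ start from $(\theta,\xi)$ and $(\theta,\xi')$ with the same controls. The Lipschitz bound in (C) gives

$$E[\|X-X'\|^2\,|\,\mathcal F_\theta]\le C\|\xi-\xi'\|^2,$$

with $C$ independent of the controls. By uniform continuity and subdivision of segments, for each $\varepsilon>0$ the increments of $f,h,\underline l,\overline l$ in $\mathbf x$ are at most $\varepsilon+C_\varepsilon\|\mathbf x-\mathbf x'\|$. Hence (1.5) provides a deterministic nondecreasing function $\varpi$, with $\varpi(0+)=0$, such that

$$|W(\theta,\xi)-W(\theta,\xi')|\le\varpi(\|\xi-\xi'\|).\tag{6.2}$$

In steps 2–5 we fix $\mathbf x\in\mathbb C$ and write $V(\theta)=W(\theta,\mathbf x^\theta)$. By Lemma 4.2(2), $V(\theta)=V(\theta')$ on $\{\theta=\theta'\}$. We call this property locality.

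**2) If $\theta_n\downarrow\theta$, then $V(\theta)\ge\eta:=\liminf_nV(\theta_n)$.** Let $p=(\theta,\mathbf x^\theta)$, choose $\beta$ with $I(p,\beta)\le V(\theta)+\varepsilon$, and fix any $\mu$. Let $X,g,\underline L,\overline L$ correspond to $(p,\mu,\beta(\mu))$. The variable $\eta$ is $\mathcal F_\theta$-measurable and lies in $[\underline L_\theta,\overline L_\theta]$. Put

$$\Lambda_s=\sup_{r\in[\theta,s]}\big(|\underline L_r-\underline L_\theta|+|\overline L_r-\overline L_\theta|\big)+\int_\theta^s|g(r,\eta,0)|\,dr,$$

and let $\tau_n=\theta_n\wedge\inf\{s\ge\theta:\Lambda_s\ge1\}$. Almost surely $\tau_n=\theta_n$ eventually. By (6.2), locality and continuity of paths, $\eta_n=W(\tau_n,X^{\tau_n})$ satisfies $\liminf_n\eta_n=\eta$.

The constant process $\eta$ solves (1.2) on $[\theta,\tau_n]$ for the parameter set $(\eta,0,\underline L_\theta,\overline L_\theta)$. So (1.5) and (6.1) give

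$$\eta\le V(\theta)+\varepsilon+c_0E\big[\big((\eta-\eta_n)^++\Lambda_{\tau_n}\big)^2\,\big|\,\mathcal F_\theta\big]^{1/2}.$$

The quantity being squared tends to $0$ and is bounded by $2+\sup_r(\overline l-\underline l)(r,\mathbf x)$. The claim follows.

**3) Invariance.** Fix $s\in(0,T]$. Write $\Omega$ as the product of the paths on $[0,s]$ and the increments after $s$. The first factor is an atomless standard probability space, hence Borel isomorphic to $[0,1)$ with Lebesgue measure [14, 17.41]. Transport an irrational rotation to it, and let $\Phi$ act by this map on the first factor and by the identity on the second.

Both $\Phi$ and $\Phi^{-1}$ preserve $P$, the increments of $B$ after $s$, and $\mathcal F_r$ for $r\ge s$. By ergodicity and Fubini's theorem, every $\Phi$-invariant random variable is independent of $\mathcal F_s$. We claim that

$$V(\theta\circ\Phi)=V(\theta)\circ\Phi\quad\text{for all }\theta\ge s.\tag{6.3}$$

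For $\mu\in\mathcal U$ put $\mu^\Phi=u_0\oplus_s(\mu\circ\Phi)$, and similarly for $\nu\in\mathcal V$. These are controls: use a new top element before $s$ and the countdown $R\circ\Phi$ afterwards. For $\beta\in\mathfrak B$, the map $\tilde\beta(\mu)=\big(\beta(\mu^{\Phi^{-1}})\big)^\Phi$ is a strategy, because $\Delta(\mu^\Phi,\mu'^{\,\Phi})\ge\Delta(\mu,\mu')\circ\Phi$, and likewise for $\Phi^{-1}$ and for $\mathcal V$.

Composition with $\Phi$ commutes with stochastic integration after $s$, as one sees first for simple integrands. Since the data are nonrandom, uniqueness for (1.1) and (1.2) gives

$$J\big((\theta\circ\Phi,\mathbf x^{\theta\circ\Phi}),\mu,\tilde\beta(\mu)\big)=J\big((\theta,\mathbf x^\theta),\mu^{\Phi^{-1}},\beta(\mu^{\Phi^{-1}})\big)\circ\Phi.$$

Hence $V(\theta\circ\Phi)\le V(\theta)\circ\Phi$. The same argument for $\Phi^{-1}$ proves (6.3).

In particular, $V(s)$ is both $\mathcal F_s$-measurable and independent of $\mathcal F_s$. It is therefore a constant, which we denote by $w(s)=w_1(s,\mathbf x)$. This is also true for $s=0$, since $\mathcal F_0$ is trivial.

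**4) A zero–one law.** Let $t<T$ and $c>w(t)$. We show that there is a deterministic $s>t$ such that

$$V(\theta)\le c\ \text{ on }\{t\le\theta<s\}\quad\text{for every }\theta\in\mathcal S.\tag{6.4}$$

For $r\in[t,T]$ let

$$\mathcal T_r=\{\theta\in\mathcal S:\theta\ge r,\ V(\theta)>c\text{ on }\{\theta<T\}\},\qquad\zeta_r=\operatorname{ess\,inf}\mathcal T_r.$$

The family $\mathcal T_r$ contains $T$ and, by locality, is closed under minima. Thus $\zeta_r$ is a decreasing limit of its members, and is a stopping time. By step 3, applied at time $r$, $\zeta_r$ is independent of $\mathcal F_r$.

Clearly $\zeta_t\le\zeta_r$. Equality holds on $\{\zeta_t\ge r\}$, since $\theta\in\mathcal T_t$ implies $\theta\mathbf 1_{\{\theta\ge r\}}+T\mathbf 1_{\{\theta<r\}}\in\mathcal T_r$.

If $\zeta_t=t$ a.s., step 2 would give $w(t)\ge c$. So $\delta:=P(\zeta_t\ge s)>0$ for some $s\in(t,T]$. For $r\in[t,s]$,

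$$M_r:=P(\zeta_t\ge s\,|\,\mathcal F_r)=\mathbf 1_{\{\zeta_t\ge r\}}P(\zeta_r\ge s)\in\{0\}\cup[\delta,1].$$

As a martingale of the Brownian filtration, $M$ has a continuous version. It starts from $M_t=\delta$ and stays in the closed set $\{0\}\cup[\delta,1]$, so it never reaches $0$. Since $M_s=\mathbf 1_{\{\zeta_t\ge s\}}$, we get $\zeta_t\ge s$.

For any $\theta\in\mathcal S$, the time equal to $\theta$ on $\{\theta\ge t,\,V(\theta)>c\}$ and to $T$ elsewhere belongs to $\mathcal T_t$. It is therefore at least $s$, which proves (6.4).

**5) $V(\theta)=w(\theta)$ for every $\theta\in\mathcal S$.** Fix a rational $c$ and let $G=\{t:w(t)<c\}$. For $t\in G\setminus\{T\}$, apply step 4 with a level between $w(t)$ and $c$. This gives an interval $[t,s(t))$ such that $V(\theta)<c$ on $\{t\le\theta<s(t)\}$ for all $\theta$. Taking $\theta$ deterministic shows that $[t,s(t))\subset G$. Thus $w$ is right upper semicontinuous.

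Countably many of these intervals cover $G\setminus\{T\}$. Indeed, the union of their interiors has a countable subcover. The points outside this union have pairwise disjoint intervals, so there are only countably many of them. Hence $G$ is Borel, and $V(\theta)<c$ on $\{\theta\in G\}$.

Let $F=[0,T]\setminus G$. Choose finite sets $F_1\subset F_2\subset\dots\subset F$ whose union is dense in $F$ and contains the countably many points of $F$ that are isolated from the right. Define

$$\theta_n=\min\big((F_n\cup\{T\})\cap[\theta,T]\big)\ \text{ on }\{\theta\in F\},\qquad\theta_n=\theta\ \text{ elsewhere}.$$

Each $\theta_n$ is $\mathcal F_\theta$-measurable and at least $\theta$, so it is a stopping time. Moreover $\theta_n\downarrow\theta$. On $\{\theta\in F\}$ we eventually have $\theta_n\in F_n$, and then $V(\theta_n)=w(\theta_n)\ge c$ by locality. Step 2 gives $V(\theta)\ge c$ on this event.

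We have shown that $\{V(\theta)<c\}=\{w(\theta)<c\}$ for every rational $c$. Hence $V(\theta)=w(\theta)$.

**6) Conclusion.** The function $w_1$ is Borel in $t$ and, by (6.2), has modulus $\varpi$ in $\mathbf x$. It is therefore jointly Borel. For a position $(\theta,\xi)$ and any $\mathbf x\in\mathbb C$, step 5 and (6.2) give

$$|W(\theta,\xi)-w_1(\theta,\xi)|\le2\varpi(\|\xi-\mathbf x\|).$$

Taking the infimum over a countable dense subset of $\mathbb C$ completes the proof. ∎

### 6.4 Proof of Section 3

**Proof of Theorem 3.1.** **1)** Let $\varphi\in C^{1,2}$, and let $\overline w-\varphi$ have a strict local maximum, equal to $0$, at $(t_0,x_0)\in(0,T)\times\mathbb R^k$. Suppose that the subsolution inequality fails there. Since $\overline w\le\overline l$, we then have $\varphi>\underline l$ and $\partial_t\varphi+\overline H(\cdot,\varphi,D\varphi,D^2\varphi)<0$ at that point.

By the definition of $\overline H$, we can choose a map $\psi$ of linear growth, an open ball $O$ about $(t_0,x_0)$ with closure in $(0,T)\times\mathbb R^k$, and then $\varepsilon>0$, such that $\phi=\varphi-\varepsilon$ satisfies

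$$\phi>\underline l\quad\text{and}\quad\partial_t\phi+\sup_uH(\cdot,\phi,D\phi,D^2\phi,u,\psi(u))\le0\quad\text{on }\overline O,$$

and $\overline w\le\phi$ on $\partial O$.

The rule $\beta(\mu)_r=\psi(\mu_r)$ defines a strategy. Take any position $p=(\theta,\xi)$ and any $\mu$. Let $X=X^{p,\mu,\beta(\mu)}$, let $\tau$ be the first time $s\ge\theta$ with $(s,X_s)\notin O$, and let $Y=Y^{p,\mu,\beta(\mu)}(\tau,W(\tau,X^\tau))$. We work on $A=\{(\theta,\xi_\theta)\in O\}$.

By (3.1), $Y_\tau\le\phi(\tau,X_\tau)$. Consequently $Y_\pi\le\phi(\pi,X_\pi)$ at $\pi=\inf\{s\ge\theta:Y_s=\underline L_s\}\wedge\tau$. On $[\theta,\pi]$ the process $\underline K$ is constant, and by Itô's formula the drift of $\phi(s,X_s)$ is at most $-g(s,\phi,\sigma^\top D\phi)$. Linearize $g$ as in the proof of Proposition 1.1. Then $\Gamma_s(Y_s-\phi(s,X_s))$ is a bounded $Q$-submartingale on $[\theta,\pi]$ with nonpositive final value. Hence $Y_\theta\le\phi(\theta,\xi_\theta)$ on $A$.

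Exit times form a nonanticipative family. Theorem 2.1 therefore gives $W(p)\le\phi(\theta,\xi_\theta)$ on $A$, for every $p$. It follows that $\overline w(t_0,x_0)\le\varphi(t_0,x_0)-\varepsilon$, a contradiction.

**2)** Let $\underline w-\varphi$ have a strict local minimum, equal to $0$, at $(t_0,x_0)$, and suppose that the supersolution inequality fails there. Since $\underline w\ge\underline l$, we have $\varphi<\overline l$ and $\partial_t\varphi+\underline H(\cdot,\varphi,D\varphi,D^2\varphi)>0$ at that point. Choose $u\in\mathbb U$, a ball $O$ and $\varepsilon>0$ such that $\phi=\varphi+\varepsilon$ satisfies

$$\phi<\overline l\quad\text{and}\quad\partial_t\phi+\inf_vH(\cdot,\phi,D\phi,D^2\phi,u,v)\ge0\quad\text{on }\overline O,$$

and $\underline w\ge\phi$ on $\partial O$.

Take $\mu\equiv u$ and any $\beta$. Repeat step 1 for $\phi(s,X_s)-Y_s$, stopping now when $Y$ meets $\overline L$. This gives $Y_\theta\ge\phi(\theta,\xi_\theta)$ on $A$. By (6.1), $W(p)\ge\phi(\theta,\xi_\theta)$ on $A$ for every $p$. Thus $\underline w(t_0,x_0)\ge\varphi(t_0,x_0)+\varepsilon$, again a contradiction. ∎
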